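# A Direct Soundness Proof for Conflict Analysis of Timed Contract Automata

Claude

*Autonomous unpublished manuscript*

**Abstract.** Azzopardi and Pace detect conflicts in timed contract automata without timeouts by flattening persistent norms into ephemeral ones and inspecting the resulting states. They derive soundness from an equivalence theorem, which they reach through six lemmas. We prove soundness directly, from one set identity and an inclusion invariant. The proof never executes the flattened automaton, and it applies even after unsatisfiable transitions and unreachable states have been removed. The same identity gives a short proof of the equivalence theorem, with the flattening completed on all events, including attempts. As a by-product, the verdict of the pruned analysis on a finite automaton can be obtained with polynomially many satisfiability queries.

## 1. Introduction

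Deadlines have been added to normative reasoning in several ways, including temporal defeasible logic [10], C-O Diagrams [7] and the calculus Themulus [9]. Timed contract automata [5] take an operational approach, equipping contract automata [4] with the clocks of timed automata [1].

A basic question about any such specification is whether it can impose opposing norms. A party may, for instance, have fifteen minutes to hand back a resource while being forbidden to do so during a transaction. Fenech et al. [8] detect conflicts in discrete time, and Kharraz et al. [11] study them through satisfiability in a metric-time logic. For timed contract automata, Azzopardi and Pace [2, 3] translate an automaton $M$ into an automaton $M^+$ whose states record the norms in force. Their main result is that $M$ is conflict-free if no state of $M^+$ has a local conflict [2, Theorem 2]. They obtain it by showing that $M$ and $M^+$ have the same semantics [2, Theorem 1], using lemmas on the abstraction of active norms, exclusivity of guards, timing conditions, determinism, violating steps and non-violating steps. We know of no other proof.

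In this paper we keep their construction and simplify the argument. A conflict cannot be removed by adding norms, so it suffices to find a state of $M^+$ that *contains* the norms in force. An event that fires no transition only removes norms and can therefore be ignored. An event that fires a transition is handled by a single identity describing the guards of $M^+$. Soundness then needs neither the equivalence theorem, nor determinism, nor an analysis of violations, nor the second of the two translation rules. The whole proof consists of Lemma 1 and the induction in Theorem 2. So that nothing is lost, we also derive the equivalence theorem from Lemma 1.

The model, the translation and the two results are due to the authors cited above. Lemma 1 makes precise the stated purpose of the guards in [2], where its content is spread over three lemmas and part of an induction. These guards are minterms, as used for symbolic automata [6], and our invariant is the familiar monotonicity argument of data-flow analysis [12].

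Sections 2 and 3 fix the semantics and the notion of conflict. Section 4 treats the translation and Section 5 proves soundness. Section 6 revisits the case study of [2], and Section 7 concludes.

## 2. Background

We use the model of [5] without timeouts, as in [2]. A *valuation* assigns a non-negative real to each clock, and a *clock predicate* is any Boolean function of valuations. There is a global clock $\gamma$. We write $v\gg\delta$ for $v$ with all clocks advanced by $\delta$, and $v\oplus\rho$ for $v$ overridden by a partial valuation $\rho$. A predicate $\tau$ has *expired* at $v$ if $\tau(v\gg\delta)$ fails for all $\delta\ge0$.

A *label* $e$ consists of a party and either an action, written $p:a$, or an attempt at one. A *timed trace* is a finite sequence of events $(e,t)$ with increasing timestamps. A *norm* is an obligation $\mathcal O_\tau(p:a)$, a permission $\mathcal P_\tau(p:a)$ or a prohibition $\mathcal F_\tau(p:a)$. An occurrence of $e$ at valuation $w$ affects norms as follows.

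| Norm | Satisfied exactly when | Violated exactly when |
|---|---|---|
| $\mathcal O_\tau(p:a)$ | $e=p:a$ and $\tau(w)$ | $\tau$ has expired at $w$ |
| $\mathcal P_\tau(p:a)$ | $\tau$ has expired at $w$ | $e$ is $p$'s attempt at $a$, and $\tau(w)$ |
| $\mathcal F_\tau(p:a)$ | $\tau$ has expired at $w$ | $e=p:a$ and $\tau(w)$ |

Let $D(e,w)$ be the set of all norms satisfied by this occurrence. The set called $\mathit{active}(N,(e,w))$ in [2] is $N\setminus D(e,w)$.

**Definition 1.** A *timed contract automaton* $M=\langle Q,q_0,\to,\mathit{pers},\mathit{eph}\rangle$ has states $Q$, an initial state $q_0$, and transitions $q\xrightarrow{e\mid\tau\mapsto\rho}q'$ with label $e$, guard $\tau$ and reset $\rho$. Each state $q$ carries a set $\mathit{pers}(q)$ of persistent norms and a set $\mathit{eph}(q)$ of ephemeral norms.

A *configuration* $(q,v,P,E)$ lists a state, a valuation, and the persistent and ephemeral norms in force. The initial one is $(q_0,\mathbf 0,\mathit{pers}(q_0),\mathit{eph}(q_0))$.

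To process an event $(e,t)$, put $w=v\gg(t-v(\gamma))$ and $D=D(e,w)$. If $(e,w)$ violates a norm in $P\cup E$, the run ends in $\bot$. Otherwise, call a transition $q\xrightarrow{e\mid\tau\mapsto\rho}q'$ *enabled* if $\tau(w)$ holds. An enabled transition leads to

$$\bigl(q',\ w\oplus\rho,\ (P\setminus D)\cup\mathit{pers}(q'),\ \mathit{eph}(q')\bigr).\tag{1}$$

If none is enabled, the next configuration is

$$\bigl(q,\ w,\ P\setminus D,\ E\setminus D\bigr).\tag{2}$$

These rules are the deontic step of [2] followed by its temporal step, in the order used in the appendix of that paper.

An automaton is *well-formed* if it never resets $\gamma$ and is deterministic, meaning that transitions enabled together have the same target and reset. This is assumed in [2], but neither theorem below needs it.

## 3. Normative Conflicts

The following notions are those of [2].

**Definition 2.** A set of norms *conflicts at* $v$ if it contains $\mathcal F_{\tau'}(p:a)$ together with $\mathcal O_\tau(p:a)$ or $\mathcal P_\tau(p:a)$, where $\tau(v)$ and $\tau'(v)$ both hold. It has a *local conflict* if it conflicts at some valuation.

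**Definition 3.** An automaton is *conflict-free* if no timed trace leads to a configuration $(q,v,P,E)$ in which $P\cup E$ conflicts at $v$.

If a set conflicts at $v$, then so does every superset. This is the only property of conflicts that the soundness proof uses.

## 4. Flattening Persistent Norms

**Timing conditions.** For a norm $n$ with predicate $\tau$, let $\mathit{tc}(n)$ be $\tau$ if $n$ is an obligation, and the predicate "$\tau$ has expired" otherwise. Let $R_e$ consist of all permissions, all prohibitions, and the obligations on $e$. The satisfaction column of the table then reads

$$D(e,w)=\{n\in R_e\mid \mathit{tc}(n)(w)\}.\tag{3}$$

The translation of [2] guesses which subset $N'$ of a set $N$ survives an event, and checks the guess with a guard. In our notation, the allowed guesses and the guards are

$$\mathit{active}_\alpha(N,e)=\{N'\subseteq N\mid N\setminus N'\subseteq R_e\},$$

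$$\mathrm T(e,N\setminus N',N')=\bigwedge_{n\in N\setminus N'}\mathit{tc}(n)\ \wedge\bigwedge_{n\in N'\cap R_e}\neg\,\mathit{tc}(n).$$

**Lemma 1.** *For all sets of norms $N,N'$, labels $e$ and valuations $w$,*

$$N'\in\mathit{active}_\alpha(N,e)\ \text{ and }\ \mathrm T(e,N\setminus N',N')(w)\quad\iff\quad N'=N\setminus D(e,w).$$

*Proof.* Both sides require $N'\subseteq N$, so assume this. By (3), the membership condition and the first conjunction of $\mathrm T$ together say that $N\setminus N'\subseteq D(e,w)$. The second conjunction says that $N'\cap D(e,w)=\emptyset$. These two statements hold exactly when $N'=N\setminus D(e,w)$. ∎

**Translation** [2]. The *flattening* $M^+$ has the states

$$Q^+=\Bigl\{(q,E,P)\Bigm| q\in Q,\ E\subseteq\mathit{eph}(q),\ P\subseteq\textstyle\bigcup_{r\in Q}\mathit{pers}(r)\Bigr\},$$

and starts in $q_0^+=(q_0,\mathit{eph}(q_0),\mathit{pers}(q_0))$. The state $(q,E,P)$ has ephemeral norms $E\cup P$ and no persistent norms. Two kinds of transition leave it.

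(a) *Explicit transitions.* For each $q\xrightarrow{e\mid\tau\mapsto\rho}q'$ in $M$ and each $P'\in\mathit{active}_\alpha(P,e)$, there is a transition to $(q',\mathit{eph}(q'),P'\cup\mathit{pers}(q'))$ with label $e$, reset $\rho$ and guard
$$\tau\wedge\mathrm T(e,P\setminus P',P').$$

(b) *Implicit transitions.* For each label $e$, each $E'\in\mathit{active}_\alpha(E,e)$ and each $P'\in\mathit{active}_\alpha(P,e)$, there is a transition to $(q,E',P')$ with label $e$, no reset and guard
$$\neg\bigvee\{\tau\mid q\xrightarrow{e\mid\tau\mapsto\rho}q'\text{ in }M\}\ \wedge\ \mathrm T(e,E\setminus E',E')\ \wedge\ \mathrm T(e,P\setminus P',P').$$

Two details of (b) need comment. First, $e$ ranges over attempts too, as is required for $M^+$ never to use rule (2), a stated aim of [2]. Second, the rule printed there has an undefined conjunct $\tau_{to}$, which we read as true since timeouts are excluded. Neither point affects Theorem 2, which does not use (b).

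The reader interested only in soundness may now go to Section 5. For the equivalence theorem, define the injective map

$$\Phi(q,v,P,E)=\bigl((q,E,P),\,v,\,\emptyset,\,E\cup P\bigr),\qquad\Phi(\bot)=\bot.$$

**Theorem 1.** *For every timed trace, its outcomes in $M^+$ are exactly the images under $\Phi$ of its outcomes in $M$. In particular, it leads $M$ to $(q,v,P,E)$ if and only if it leads $M^+$ to $((q,E,P),v,\emptyset,E\cup P)$.*

*Proof.* The initial configurations correspond under $\Phi$, and rules (1) and (2) preserve the property $(q,E,P)\in Q^+$. By induction on the trace, it suffices to compare the successors of such a configuration $c=(q,v,P,E)$ with those of $\Phi(c)$ under one event.

The two have the same valuation and hold the same norms, so both go to $\bot$ or neither does. Suppose neither does. By Lemma 1, the guesses whose $\mathrm T$-conditions hold are exactly $P'=P\setminus D$ and $E'=E\setminus D$. The transitions enabled in $M^+$ are therefore:

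- for each enabled $q\xrightarrow{e\mid\tau\mapsto\rho}q'$ of $M$, one with reset $\rho$ and target $(q',\mathit{eph}(q'),(P\setminus D)\cup\mathit{pers}(q'))$;
- if $M$ has no enabled transition, one with no reset and target $(q,E\setminus D,P\setminus D)$.

This list is never empty, so $M^+$ moves by rule (1). Since it has no persistent norms, entering a state $(r,X,Y)$ with valuation $u$ puts it in the configuration $\Phi(r,u,Y,X)$. The two items thus give precisely the images of (1) and (2). ∎

**Corollary 1.** *The same traces violate $M$ and $M^+$, and $M$ is conflict-free if and only if $M^+$ is. If $M$ is well-formed, so is $M^+$.*

*Proof.* The map $\Phi$ preserves $\bot$, valuations and the set of norms in force. For the last claim, the translation introduces no new resets. The list above is valid at every state and valuation, and shows that transitions enabled together in $M^+$ agree on target and reset whenever this holds in $M$. ∎

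## 5. Conflict Analysis

A state $(q,E,P)$ of $M^+$ has a local conflict when $E\cup P$ does. Theorem 2 of [2] assumes that no state of $M^+$ has one. The accompanying discussion and case study sharpen the test by pruning unsatisfiable transitions. We cover both versions by making an assumption on the following states only.

**Definition 4.** A state of $M^+$ is *live* if it can be reached from $q_0^+$ by a path of explicit transitions, each of which has a satisfiable guard.

**Theorem 2.** *If no live state of $M^+$ has a local conflict, then $M$ is conflict-free. In particular, $M$ is conflict-free if no state of $M^+$ has a local conflict.*

*Proof.* Say that a state $(q,E^*,P^*)$ *covers* a configuration $(q,v,P,E)$ if $E\subseteq E^*$ and $P\subseteq P^*$. We show by induction that every reachable configuration of $M$ has a live cover. The initial configuration is covered by $q_0^+$.

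Let $(q,E^*,P^*)$ be a live cover of the current configuration. A step (2) keeps $q$ and only removes norms, so the same state covers the result. For a step (1), Lemma 1 with $N=P^*$ supplies an explicit transition from $(q,E^*,P^*)$ to

$$\bigl(q',\ \mathit{eph}(q'),\ (P^*\setminus D)\cup\mathit{pers}(q')\bigr)$$

whose guard holds at $w$. This state is therefore live, and it covers (1) because $P\setminus D\subseteq P^*\setminus D$.

A conflict in a reachable configuration would now be a local conflict of its live cover. ∎

As in [2], the test is not complete, since guards that are satisfiable separately need not be satisfied along a single run.

**Complexity.** The flattening can be exponentially large, but the test does not require building it. For a set $S$ of norms, let $M|_S$ be $M$ with all norms outside $S$ erased.

**Proposition 1.** *The following are equivalent.*

1. *Some state reachable in $M^+$ by transitions of either kind with satisfiable guards has a local conflict.*
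2. *Some live state of $M^+$ has a local conflict.*
3. *For some set $S$ of two norms of $M$, some live state of $(M|_S)^+$ has a local conflict.*

*If $M$ is finite, with $k$ norms and $m$ transitions, these conditions can be decided using at most $\binom k2(9m+1)$ satisfiability queries on clock predicates and $\binom k2$ searches of graphs with at most $4|Q|$ vertices.*

The reason is that a conflict involves two norms, and each norm is updated independently of the others. The proof is in Appendix A, and neither theorem depends on it.

## 6. Case Study

The resource automaton of [2] starts in $q_1$ and has the following transitions, all unguarded.

| Label | Transitions |
|---|---|
| $A:\mathit{get}$ | $q_1\to q_2$ |
| $B:\mathit{request}$ | $q_2\to q_3$, resetting the clock $x$ |
| $A:\mathit{start}$ | $q_3\to q_4$ and $q_5\to q_4$ |
| $A:\mathit{end}$ | $q_4\to q_5$ |
| $A:\mathit{release}$ | from each of $q_2,q_3,q_5$ to $q_1$ |

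State $q_3$ carries the persistent obligation $o=\mathcal O_{x\le15}(A:\mathit{release})$. State $q_4$ carries the ephemeral prohibitions $f=\mathcal F_{\mathit{true}}(A:\mathit{release})$ and $f'=\mathcal F_{\mathit{true}}(B:\mathit{request})$.

A live state always has $E=\mathit{eph}(q)$, so we write it as $(q,P)$. Only a release with $x\le15$ discharges $o$. The live states are therefore $(q_1,\emptyset)$, $(q_2,\emptyset)$, and $(q_i,\{o\})$ for $1\le i\le5$. Of these, only $(q_4,\{o\})$ has a local conflict, between $o$ and $f$. The conflict is real: it is reached by *get*, *request* and *start* at times 1, 2 and 3.

If the transition $q_3\to q_4$ is deleted, no state over $q_4$ is live, and Theorem 2 certifies conflict-freedom. The full set $Q^+$ still contains $(q_4,\{f,f'\},\{o\})$, so restricting the hypothesis to live states strictly strengthens the theorem.

## 7. Conclusions

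Soundness of the analysis of Azzopardi and Pace rests on two facts: the guards of the flattening compute a set difference, and set difference preserves inclusion. The first fact also yields the equivalence theorem. Both proofs allow arbitrary clock predicates, resets and nondeterminism. We have not addressed timeouts or a complete analysis.

## A. Proofs

*Proof of Proposition 1.* Clearly condition 2 implies condition 1. Conversely, by Lemma 1, a transition of $M^+$ whose guard holds at some $w$ changes $q$, $E$ and $P$ as in rule (1) or rule (2). The induction in Theorem 2 uses nothing about $w$ except that $\tau(w)$ holds in rule (1). It therefore shows that the norms of every state reachable as in condition 1 are contained in those of a live state. Hence condition 1 implies condition 2.

For the equivalence of conditions 2 and 3, take any path $q_0,\dots,q_\ell$ of $M$, with labels $e_i$ and guards $\tau_i$, and any valuations $w_i$ satisfying $\tau_i$. Set

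$$P_0=\mathit{pers}(q_0),\qquad P_i=\bigl(P_{i-1}\setminus D(e_i,w_i)\bigr)\cup\mathit{pers}(q_i).$$

By Lemma 1, the live states of $M^+$ are exactly the triples $(q_\ell,\mathit{eph}(q_\ell),P_\ell)$ obtained in this way. The automaton $M|_S$ has the same paths and guards, and the recurrence commutes with intersection with $S$. Thus the live states of $(M|_S)^+$ are exactly the triples $(q,E\cap S,P\cap S)$ with $(q,E,P)$ live in $M^+$. The equivalence follows because a set has a local conflict exactly when one of its two-element subsets does.

For the count, fix a pair $S$. Every live state of $(M|_S)^+$ is among the at most $4|Q|$ states $(q,\mathit{eph}(q)\cap S,P)$ with $P\subseteq S$. Each transition of $M$ gives at most nine explicit transitions out of these states, one for each choice of $P'\subseteq P\subseteq S$. Testing their guards takes at most $9m$ queries, and one more decides whether $S$ has a local conflict. A graph search then decides whether some live state carries both norms of $S$. There are $\binom k2$ choices of $S$. ∎
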